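\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Short Proof of Fault Reconstruction by an Adaptive Super-Twisting Observer for a Class of Nonlinear Uncertain Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the fault reconstruction theorem of Liu, Laghrouche and Wack. For a class of Lipschitz systems with an unknown constant parameter, their adaptive-gain Super-Twisting (STW) observer asymptotically recovers any bounded fault with bounded derivative, without knowing the bounds. The hypotheses are theirs, with one positivity condition and one invertibility condition read uniformly in time. Examples show that neither can be read pointwise. In suitable coordinates the STW error is a damped rotation, and one scalar inequality for its radius settles convergence. The original argument relies on a sliding motion that becomes permanent in finite time. A smooth counterexample shows that this may fail, and the proof given here does not use it.
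\end{abstract}

\section{INTRODUCTION}
Fault tolerant control requires an estimate of the fault signal itself. Sliding mode observers provide one through their output error injection \cite{edwards}. When this injection is generated by the STW algorithm \cite{levant} it is continuous, but its gains must dominate the derivative of the fault. Liu, Laghrouche and Wack \cite{llw} avoid the need for a known bound by raising the gains at all times when the output error is nonzero. Their main result \cite[Theorem 3]{llw} states that the fault estimation error tends to zero. It is deduced from the finite time convergence of the adaptive STW algorithm \cite[Theorem 2]{llw}, for which the reader is referred to a similar argument of Alwi and Edwards \cite{alwi11} (see also \cite{alwi13}). The difficulty lies in that step.

Lyapunov methods for the STW algorithm are well developed. Moreno and Osorio \cite{moreno} introduced quadratic forms in the signed square root of the error and the integrator error, and Nagesh and Edwards \cite{nagesh} treated the multivariable algorithm. Other functions for constant gains are given in \cite{polyakov,seeber,zapf}. Increasing gains are studied in \cite{alwi13,laghrouche,negrete,wang}. A typical proof for such gains computes the dissipation matrix of a quadratic form, checks its definiteness, and passes to a differential inequality through extreme eigenvalues. It then waits for the gain to dominate both the perturbation and an extra term caused by the adaptation; see \cite[Proposition 1]{wang} for a variant of the algorithm. However, the gain may stop short of that level, and Obeid et al.\ \cite{obeid} point out that such laws give no assurance against a later loss of sliding.

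In this paper, the matrix analysis of the STW error is replaced by one identity. It yields
\[
\frac{d}{dt}\frac{R}{L}\le\frac{\chi}{L}-1
\]
away from sliding, where $R$ is the radius of the error, $L$ is the adaptive gain and $\chi$ is the unknown bound. No adaptation term remains. If $L$ ever exceeds $\chi$, then $R$ vanishes after a finite time. Otherwise, the total time spent away from sliding is finite, and the same inequality gives $R\to0$. Scalar and vector injections, with separate or shared gains, are covered together, and only elementary calculus is used.

The ingredients have precedents. The function $R^2$ belongs to the family of \cite{moreno} and, to my recollection, the same expression occurs inside the function of \cite{polyakov}. Dividing the state by the gain is the usual scaling of the STW algorithm, which I recall being used for variable gains in \cite{livne,negrete}. The short estimate in Theorem \ref{thm1} is that of \cite{llw} and is repeated for completeness. The contribution is the direct proof of Theorem \ref{thm2}, including the case of a gain that stays small, and its use in Theorem \ref{thm3}. Section \ref{sec:ex} contains the counterexamples and is not needed for the proof.

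\section{PROBLEM FORMULATION}
The systems considered in \cite{llw} have the form
\[
\dot x=Ax+g(x,u)+\phi(y,u)\theta+\omega(y,u)f(t),\qquad y=Cx,
\]
with known input $u$, unknown constant parameter $\theta\in\mathbb R^q$ and fault $f(t)\in\mathbb R^r$. The structural assumptions made there provide constant linear coordinates in which
\begin{equation}\label{plant}
\left\{
\begin{aligned}
\dot z_{y_1}&=\bar A_{11}y+\bar A_{21}z_2+W_{g_1}(y,z_2,u)+\Phi_1(y,u)\theta,\\
\dot z_{y_2}&=\bar A_{12}y+\bar A_{22}z_2+W_{g_2}(y,z_2,u)+\Phi_2(y,u)f,\\
\dot z_2&=A_{21}y+A_{22}z_2+g_2(y,z_2,u)+\phi_2(y,u)\theta.
\end{aligned}\right.
\end{equation}
Here $(z_{y_1},z_{y_2})\in\mathbb R^q\times\mathbb R^r$ is an invertible linear function of $y$, the state $z_2$ is not measured, and $\Phi_1,\Phi_2$ are nonsingular. Norms are Euclidean. A trajectory is locally absolutely continuous on $[0,\infty)$ and satisfies its equations almost everywhere.

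\begin{assump}\label{a1}
The signals $f,\dot f$ and the matrices $\Phi_1,\Phi_2,\phi_2$ are bounded. The bounds need not be known.
\end{assump}
\begin{assump}\label{a2}
The functions $g_2,W_{g_1},W_{g_2}$ are Lipschitz in $z_2$, with constants $\gamma_2,\gamma_{g_1},\gamma_{g_2}$.
\end{assump}

\section{ADAPTIVE HIGH ORDER SLIDING MODE OBSERVER ANALYSIS}
The observer and the parameter update of \cite{llw} are
\begin{equation}\label{observer}
\left\{
\begin{aligned}
\dot{\hat z}_{y_1}&=\bar A_{11}y+\bar A_{21}\hat z_2+W_{g_1}(y,\hat z_2,u)+\Phi_1\hat\theta+\mu(e_{y_1}),\\
\dot{\hat z}_{y_2}&=\bar A_{12}y+\bar A_{22}\hat z_2+W_{g_2}(y,\hat z_2,u)+\mu(e_{y_2}),\\
\dot{\hat z}_2&=A_{21}y+A_{22}\hat z_2+g_2(y,\hat z_2,u)+\phi_2\hat\theta,\\
\dot{\hat\theta}&=-K(y,u)\big(\bar A_{11}y+\bar A_{21}\hat z_2+W_{g_1}(y,\hat z_2,u)+\Phi_1\hat\theta-\dot z_{y_1}\big),
\end{aligned}\right.
\end{equation}
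where $e_{y_i}=z_{y_i}-\hat z_{y_i}$. As in the theorems of \cite{llw}, $\dot z_{y_1}$ is taken to be available. In each channel $e$, the injection and its gain are
\begin{gather}
\mu(e)=2\sqrt{L\|e\|}\,\sign(e)+\varphi,\qquad \dot\varphi=4L\sign(e),\label{stw}\\
\dot L=k\ \text{ if } e\ne0,\qquad \dot L=0\ \text{ otherwise},\label{law}
\end{gather}
with $k>0$ and $L(0)>0$. Here $\sign(e)=e/\|e\|$ for $e\neq0$, and $\sign(0)$ may take any value of norm at most one. A channel may be a single component of $e_{y_i}$ or the whole vector. The proof uses only the following part of \eqref{law}, which also holds when several channels share one gain:
\begin{equation}\label{gain}
L(0)>0,\qquad \dot L\ge0,\qquad \dot L=k\ \text{ if } e\ne0.
\end{equation}

Put $e_2=z_2-\hat z_2$, $\tilde\theta=\theta-\hat\theta$ and $\tilde g_2=g_2(y,z_2,u)-g_2(y,\hat z_2,u)$, and define $\tilde W_{g_i}$ in the same way. Subtracting \eqref{observer} from \eqref{plant} gives
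\begin{equation}\label{errors}
\dot e_2=A_{22}e_2+\tilde g_2+\phi_2\tilde\theta,\qquad
\dot{\tilde\theta}=-K\nu_1,\qquad
\dot e_{y_i}=\nu_i-\mu(e_{y_i}),
\end{equation}
where
\begin{equation}\label{nu}
\nu_1=\bar A_{21}e_2+\tilde W_{g_1}+\Phi_1\tilde\theta,\qquad
\nu_2=\bar A_{22}e_2+\tilde W_{g_2}+\Phi_2f.
\end{equation}
The remaining hypotheses of \cite{llw} are the following.

\begin{assump}\label{a3}
There are constants $\varepsilon_1,\varepsilon_2>0$ and a constant symmetric matrix $P_1\succ0$ such that
\begin{gather*}
A_{22}^TP_1+P_1A_{22}+\gamma_2^2P_1^2+2I=-\varepsilon_1I,\\
K\Phi_1+\Phi_1^TK^T-\gamma_{g_1}^2KK^T=\varepsilon_2I,\\
Q:=\begin{bmatrix}\varepsilon_1I&B\\B^T&\varepsilon_2I\end{bmatrix}\succ0,
\qquad B:=P_1\phi_2-\bar A_{21}^TK^T.
\end{gather*}
\end{assump}
\begin{assump}\label{a4}
Along the trajectories of the plant and the observer, $\Phi_1,\Phi_2,W_{g_1},W_{g_2}$ have bounded time derivatives, that is, they are Lipschitz in $t$.
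\end{assump}

\begin{remark}
The matrices $Q$ and $\Phi_2$ depend on $(y,u)$. Their positivity and invertibility are understood uniformly along the trajectory:
\begin{equation}\label{uniform}
Q\succeq cI,\qquad \|\Phi_2^{-1}\|\le M\qquad\text{for some constants } c,M>0.
\end{equation}
The proofs in \cite{llw} use both bounds tacitly. They are automatic when the matrices are continuous and $(y,u)$ stays in a compact set. Section \ref{sec:ex} shows that the reconstruction theorem is false if either bound is dropped.
\end{remark}

We first treat the state and parameter errors, on which the injection has no effect.

\begin{thm}\label{thm1}
Under Assumptions \ref{a2} and \ref{a3}, with $Q\succeq cI$ for some $c>0$, the errors $e_2$ and $\tilde\theta$ tend to zero exponentially.
\end{thm}
\begin{proof}
Let $V=e_2^TP_1e_2+\|\tilde\theta\|^2$. Assumption \ref{a2} gives
\[
2e_2^TP_1\tilde g_2\le\gamma_2^2\|P_1e_2\|^2+\|e_2\|^2,\qquad
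-2\tilde\theta^TK\tilde W_{g_1}\le\gamma_{g_1}^2\|K^T\tilde\theta\|^2+\|e_2\|^2.
\]
Hence, by \eqref{errors} and Assumption \ref{a3}, with $\zeta=(e_2,-\tilde\theta)$,
\[
\dot V\le-\varepsilon_1\|e_2\|^2+2e_2^TB\tilde\theta-\varepsilon_2\|\tilde\theta\|^2
=-\zeta^TQ\zeta\le-\frac{c}{1+\|P_1\|}V.\qedhere
\]
\end{proof}

The next theorem concerns a single STW channel.

\begin{thm}\label{thm2}
Let $\dot e=\nu-\mu(e)$, where $\mu$ is given by \eqref{stw}, $L$ satisfies \eqref{gain}, and $\nu$ is Lipschitz in $t$ with constant $\chi$. Then $e(t)\to0$ and $\dot e(t)\to0$, and the set
\[
S=\{t\ge0:(e(t),\dot e(t))\ne(0,0)\}
\]
has finite measure. If $L(t_0)>\chi$ for some $t_0$, then $e$ vanishes identically after a finite time.
\end{thm}
\begin{proof}
Define the continuous functions
\[
\xi=\sqrt{L\|e\|}\,\sign(e),\qquad \eta=\nu-\varphi-\xi,\qquad R=\sqrt{7\|\xi\|^2+\|\eta\|^2}.
\]
Then $\dot e=\eta-\xi$, so $e$ is $C^1$ and $S=\{R>0\}$.

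Where $e\ne0$, let $\kappa=L/(2\|\xi\|)$, and let $\eta_\perp$ be the component of $\eta$ orthogonal to $e$ (zero in a scalar channel). Differentiating $\xi=\sqrt L\,\|e\|^{-1/2}e$ and using $\dot\varphi=8\kappa\xi$, we obtain
\begin{equation}\label{rotation}
\begin{aligned}
\dot\xi&=\kappa(-\xi+\eta+\eta_\perp)+\frac{\dot L}{2L}\xi,\\
\dot\eta&=\kappa(-7\xi-\eta-\eta_\perp)-\frac{\dot L}{2L}\xi+\dot\nu.
\end{aligned}
\end{equation}
The terms $\pm7\kappa\xi^T\eta$ cancel in $R\dot R=7\xi^T\dot\xi+\eta^T\dot\eta$, which leaves
\[
R\dot R=-\kappa\big(R^2+\|\eta_\perp\|^2\big)+\eta^T\dot\nu+\frac{\dot L}{2L}\big(7\|\xi\|^2-\xi^T\eta\big).
\]
Since $\kappa R\ge L$, $\|\eta\|\le R$, and the last bracket is at most $2R^2$, we have $\dot R\le-L+\chi+(\dot L/L)R$. That is,
\begin{equation}\label{key}
\frac{d}{dt}\frac RL\le\frac\chi L-1\qquad\text{almost everywhere on }\{e\ne0\}.
\end{equation}
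At a zero of $e$ in $S$ we have $\dot e\ne0$, so that zero is isolated. Thus $\dot L=k$ almost everywhere on $S$, and a compact subinterval of $S$ contains only finitely many zeros. The function $R/L$ is continuous, and locally absolutely continuous between these zeros. Integrating \eqref{key} and using that $L$ is nondecreasing gives
\begin{equation}\label{int}
\frac{R(t)}{L(t)}\le\frac{R(s)}{L(s)}+\Big(\frac{\chi}{L(s)}-1\Big)(t-s)
\qquad\text{whenever }(s,t)\subset S.
\end{equation}

\emph{Case 1: $L(t_0)>\chi$ for some $t_0$.} The coefficient of $t-s$ in \eqref{int} is negative for all $s\ge t_0$. Taking $s=t_0$ shows that $R$ vanishes at some $T\ge t_0$. If $R(t)>0$ for some $t>T$, taking for $s$ the last zero of $R$ before $t$ gives $R(t)<0$, a contradiction. So $R=0$ on $[T,\infty)$.

\emph{Case 2: $L\le\chi$ at all times.} Since $\dot L=k$ almost everywhere on $S$, the measure of $S$ is at most $\chi/k$. In particular, $R$ has arbitrarily large zeros. For large $t$, let $s(t)$ be its last zero in $[0,t]$. Then $s(t)\to\infty$, and
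\[
t-s(t)\le\operatorname{meas}\big(S\cap[s(t),\infty)\big)\to0.
\]
By \eqref{int}, $R(t)\le\chi^2\,(t-s(t))/L(0)\to0$.

In both cases $S$ has finite measure and $R\to0$. Finally, $\|\dot e\|\le2R$ and $\|e\|\le R^2/L(0)$.
\end{proof}

\section{FAULT RECONSTRUCTION}
The fault estimate of \cite{llw} is read from the injection:
\begin{equation}\label{fhat}
\hat f=\Phi_2^{-1}(y,u)\,\mu(e_{y_2}).
\end{equation}

\begin{thm}[{\cite[Theorem 3]{llw}}]\label{thm3}
Let Assumptions \ref{a1}--\ref{a4} hold, with the uniform bounds \eqref{uniform}. Then, for all $k>0$ and $L(0)>0$, every trajectory of \eqref{plant}--\eqref{law} satisfies
\[
\lim_{t\to\infty}\|f(t)-\hat f(t)\|=0.
\]
\end{thm}
\begin{proof}
By Theorem \ref{thm1}, $e_2$ and $\tilde\theta$ tend to zero, so $\dot e_2$ is bounded by \eqref{errors}. By Assumptions \ref{a1} and \ref{a4}, $\Phi_2f$ and $\tilde W_{g_2}$ are Lipschitz in $t$. Hence $\nu_2$ is Lipschitz, and Theorem \ref{thm2}, applied to each channel of $e_{y_2}$, gives $\dot e_{y_2}\to0$. From \eqref{errors}, \eqref{nu} and \eqref{fhat},
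\[
\Phi_2(f-\hat f)=\dot e_{y_2}-\bar A_{22}e_2-\tilde W_{g_2}.
\]
Therefore
\[
\|f-\hat f\|\le M\Big(\|\dot e_{y_2}\|+\big(\|\bar A_{22}\|+\gamma_{g_2}\big)\|e_2\|\Big)\to0.\qedhere
\]
\end{proof}

\begin{remark}
The error $e_{y_1}$ plays no part in this proof. Theorem \ref{thm2} applies to it as well whenever $K$ is bounded, since $\dot{\tilde\theta}$ is then bounded and $\nu_1$ is Lipschitz. For $\gamma_{g_1}>0$ this is automatic, because Assumption \ref{a3} gives $\|K\|\le2\|\Phi_1\|/\gamma_{g_1}^2$.
\end{remark}

\section{APPLICATION TO A THREE-STATE SYSTEM}\label{sec:ex}
This section explains why Theorems \ref{thm2} and \ref{thm3} are stated as they are. Consider
\[
\dot z_{y_1}=-z_2+\theta,\qquad
\dot z_{y_2}=-z_{y_2}+z_2+\Phi_2(u)f,\qquad
\dot z_2=-z_2+\phi_2(u)\theta,
\]
with scalar entries. It has the form \eqref{plant} with $A_{22}=-2$, $g_2=z_2$, $W_{g_1}=-z_2$, $W_{g_2}=0$, $\bar A_{21}=0$ and $\bar A_{22}=\Phi_1=1$. The equations in Assumption \ref{a3} hold with $K=P_1=\gamma_2=\gamma_{g_1}=\varepsilon_1=\varepsilon_2=1$, and
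\begin{equation}\label{ex}
\dot e_2=-e_2+\phi_2\tilde\theta,\qquad
\dot{\tilde\theta}=e_2-\tilde\theta,\qquad
\nu_2=e_2+\Phi_2f,\qquad
Q=\begin{bmatrix}1&\phi_2\\ \phi_2&1\end{bmatrix}.
\end{equation}

\subsection{Sliding may be lost infinitely often}
By Theorem \ref{thm2}, the pair $(e,\dot e)$ always reaches zero in finite time. It need not stay there, even for a smooth fault.

Take $\phi_2=0$, $\Phi_2=1$, $L(0)=1$, any $k>0$, and $\theta=z_2=e_2=\tilde\theta=e_{y_1}\equiv0$. Then $e=e_{y_2}$ obeys $\dot e=f-\mu(e)$. We prescribe $e$ and construct $f$. For $n\ge1$, let $h_n=2^{-n}$ and $I_n=[n,n+h_n]$, and put
\[
e=a^2,\qquad a(t)=(t-n)^2(n+h_n-t)\ \text{ on } I_n,\qquad a=0\ \text{ elsewhere}.
\]
Then $e$ is $C^1$, and \eqref{law} determines a gain with $1\le L\le1+k$. On each $I_n$, where $L$ is affine, define
\[
d=4L+\frac{d}{dt}\big(\dot e+2\sqrt L\,a\big).
\]
This function is analytic on $I_n$ and bounded uniformly in $n$. At the left endpoint, $d=4L$ and $\dot d=4k+4h_n\sqrt L>0$. At the right endpoint,
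\[
d=4L-2h_n^2\big(\sqrt L-h_n^2\big)\in(0,4L).
\]
Just outside $I_n$ the actual gain $L$ is constant on each side, so the analytic continuation of $d$ lies in $(0,4L)$ there. Multiply these continuations by smooth cutoffs with values in $[0,1]$, equal to one on $I_n$ and supported in sufficiently small disjoint neighbourhoods, of length at most $2h_n$. Their sum is a bounded, integrable $C^\infty$ function $d$ with $0\le d\le4L$ outside the intervals $I_n$. Set
\[
f(t)=\int_0^td(\tau)\,d\tau,\qquad \varphi=f-\dot e-2\sqrt L\,a.
\]
Then $f$ is smooth, $f$ and $\dot f$ are bounded, and $\dot e=f-\mu(e)$. Moreover, $\varphi$ is locally absolutely continuous, with $\dot\varphi=4L$ where $e>0$ and $\dot\varphi=d\in[0,4L]$ almost everywhere else. So this is a trajectory satisfying all the hypotheses, and yet $e>0$ inside every $I_n$.

Thus \cite[Theorem 2]{llw} is false if finite time convergence means reaching zero and remaining there, which is how it is used in that paper. Theorem \ref{thm3} is unaffected.

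\subsection{The uniform bounds cannot be dropped}
Let the plant rest at the origin, with $\theta=f=0$ and $u(t)=t$. Take $e_2(0)=\tilde\theta(0)=1$ and $L(0)=2$. If $0\le\phi_2<1$, then $Q\succ0$ at each instant, and \eqref{ex} keeps $e_2$ and $\tilde\theta$ in $[0,1]$. Hence $|\dot\nu_2|\le1<L(0)$, and Theorem \ref{thm2} gives $\hat f=e_2/\Phi_2$ for large $t$. Both of the following choices satisfy Assumptions \ref{a1}--\ref{a4}, and each violates just one bound in \eqref{uniform}.
\begin{itemize}
\item If $\phi_2=0$ and $\Phi_2=\exp(-u^2)$, then $\hat f=\exp(t^2-t)$ for large $t$.
\item If $\phi_2=\tanh u$ and $\Phi_2=1$, then $\sigma=e_2+\tilde\theta$ satisfies $\dot\sigma\ge-(1-\tanh t)\sigma$. As $1-\tanh t$ is integrable, $\sigma$ stays above a positive constant. By \eqref{ex}, $e_2\to0$ would force $\tilde\theta\to0$. So $e_2$, and hence $\hat f$, does not tend to zero.
\end{itemize}

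\section{CONCLUSION}
The fault reconstruction theorem of \cite{llw} has been proved under its original hypotheses, read uniformly in time as in \eqref{uniform}. The analysis of the adaptive STW algorithm reduces to the scalar inequality \eqref{key}. A gain that passes the unknown bound produces permanent sliding. A gain that does not may allow sliding to be lost infinitely often, but only for a finite total time, and the fault estimate converges in either case.

\end{document}
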